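# Gradient flow approximations for uniformly bracket-generating systems with measurable dependence on time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study driftless control-affine systems whose vector fields are only measurable in time. The fields are $C^r$ in the state with uniform bounds, and at each instant their brackets of length at most $r$ span the state space uniformly. We prove that a sampled feedback of amplitude $O(\delta^{1-r})$ follows a gradient flow of bounded speed within distance $O(\delta)$, away from the boundary of the domain, and reproduces it exactly at the sampling instants. For data smooth in the state, we also construct a feedback whose classical solutions approximate the flow on a compact set over time windows of fixed length. Its $L^q$ norm has the same order, for any prescribed $q<\infty$. Under a gradient inequality and with sufficient gain, both feedbacks drive a potential that is Lipschitz in time to a prescribed tolerance, at an exponential or polynomial rate. This extends a theorem of Grushkovskaya and Zuyev, which requires $r=2$, differentiability in time, and sampling. The order $\delta^{1-r}$ is optimal for the class. Our controllers use the model over the next time interval, and an example shows that deterministic controllers cannot attain this order without such information.

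## 1 Introduction

This paper concerns control systems
$$
\dot x=\sum_{k=1}^m u_kf_k(x,t),\qquad x\in D\subseteq\mathbb R^n,\quad u\in\mathbb R^m,\quad t\ge0, \tag{1}
$$
where $D$ is a domain and typically $m<n$. Grushkovskaya and Zuyev [8] treat stabilization, tracking and obstacle avoidance for (1) by making the closed loop imitate the gradient system
$$
\dot{\bar x}=-\gamma\nabla_xP(\bar x,t),\qquad\gamma>0. \tag{2}
$$
Their main convergence theorem for time-varying data [8, Theorem 2] gives exponential or polynomial decay of $P$ up to a prescribed tolerance. For fixed gain, the inputs have size $O(\delta^{-1})$ and produce oscillations of size $O(\delta)$.

That theorem has three restrictions. Brackets of length at most two must span $\mathbb R^n$. The fields $f_k$ and $L_{f_j}f_k$ must have bounded time derivatives, which enter the required gain. Finally, solutions are defined by sampling.

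We remove these restrictions by using different controllers. Under uniform bounds in $x$ and a uniform rank condition of any degree $r\ge2$, we allow arbitrary measurable dependence of the fields on $t$ and obtain:

- a sampled feedback of amplitude $O(\delta^{1-r})$ that interpolates (2) exactly, with error $O(\delta)$ between samples (Theorem 1);
- for data smooth in $x$, a feedback without sampling that approximates (2) on a compact set, with the same order in $L^q$, $q<\infty$ (Theorem 2);
- the decay estimates of [8] for both feedbacks, under the gradient inequality used there and with a gain threshold independent of the fields (Theorem 3);
- an example showing that the order is optimal, and that deterministic controllers without knowledge of the future lose it when the Hölder exponent in time is below $1-1/r$ (Theorem 4).

Section 2 reviews earlier work. The convergence results are stated in Section 3, and the examples and lower bounds in Section 4. Section 5 concludes, and Appendices A–E contain the proofs.

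### 1.1 Notations

- $\|\cdot\|$ is the Euclidean norm, $|a|_1=\sum|a_i|$, $s_+=\max\{s,0\}$, and $\mathbb R^+=[0,\infty)$.
- $B_s(x)$ is an open ball, and $|E|$ is the Lebesgue measure of a set $E$.
- $L_fg=\frac{\partial g}{\partial x}f$ and $[f,g]=L_fg-L_gf$. Time is frozen in these operations.
- For a word $I=(k_1,\dots,k_l)$ of length $|I|=l$,
$$f_{(I)}=L_{f_{k_1}}\cdots L_{f_{k_{l-1}}}f_{k_l},\qquad f_{[I]}=[f_{k_1},[\dots,[f_{k_{l-1}},f_{k_l}]\dots]].$$
- $\mathcal F(x,t)$ is the matrix with columns $f_{[I]}(x,t)$, $1\le|I|\le r$.

## 2 Related work

For time-invariant fields, Coron [4] proved stabilizability by periodic feedback under the rank condition. Constructive closed-loop designs include that of Morin, Pomet and Samson [17] and the transverse function method for practical tracking [18]. The scheme of [8] has since been extended to arbitrary degree, with exponential [9] and practical hyperexponential [7] convergence of sampled solutions. Sufficient conditions for convergence of classical solutions in degree two appear in [19]. The control vector fields in [7, 9, 19] do not depend on time.

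Approximation of brackets by oscillating inputs is developed in [15, 16]. Time-dependent fields are allowed in [6] under differentiability assumptions, and measurable coefficients in front of fixed fields are handled qualitatively in [1]. Jean and Prandi [12] determine the order of the cost of following a path in a sub-Riemannian tube, for smooth equiregular systems with drift. Smoothing (1) in time does not reduce our problem to these results. The smoothing error is multiplied by the large input, whose required size depends in turn on the smoothed fields.

Our proofs borrow several ideas. Controllability through volume growth of reachable sets comes from work on the G-equation by Cardaliaguet and Souganidis [3] and by Burago, Ivanov and Novikov [2], where all directions are actuated. We combine it with an $L^1$ version of Hörmander's translation estimate [11] and an iteration in the style of De Giorgi [5]. A frozen-time rank condition with measurable coefficients was used for parabolic equations by Krylov [14].

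For classical solutions, we absorb state-dependent coefficients into brackets, as in [17], and use correctors, as in averaging theory [15, 16]. The dithers are generated by a flow with a prescribed invariant density. This device is related to horizontal transport of densities [13] and to deterministic thermostats [10]. To my knowledge, the resulting estimates for fields measurable in time are new, already for $r=2$.

## 3 Control framework for systems measurable in time

### 3.1 Definitions and assumptions

**Definition 1.** A *sampled feedback* with period $\varepsilon$ assigns to each $(x,s)$ a bounded measurable control $u^\varepsilon(x,s,\cdot)$ on $[s,s+\varepsilon)$. As in [8], its *$\pi_\varepsilon$-solution* $x_\pi$ solves (1) with $u(t)=u^\varepsilon(x_\pi(t_j),t_j,t)$ on $[t_j,t_{j+1})$, where $t_j=t_0+j\varepsilon$. A *classical solution* for a feedback $u(x,t)$ is an absolutely continuous function that satisfies (1) almost everywhere with $u=u(x(t),t)$.

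Fix an integer $r\ge2$ and a constant $M\ge1$.

**Assumption 1.** The fields $f_k$ are measurable in $t$ and $C^r$ in $x$. On $D\times\mathbb R^+$ we have $\|\partial f_k/\partial x\|\le M$ and $\|f_{(I)}\|\le M$ for $1\le|I|\le r+1$.

**Assumption 2.** For all $(x,t)\in D\times\mathbb R^+$ and $z\in\mathbb R^n$, the equation $\mathcal F(x,t)a=z$ has a solution with $|a|_1\le M\|z\|$.

**Assumption 3.** The potential $P$ is measurable in $t$ and $C^2$ in $x$. On $D\times\mathbb R^+$ its Hessian is bounded and $\|\nabla_xP\|\le L_x$, where $L_x>0$.

For $r=2$, these are spatial bounds already required in [8]. There they are imposed on every time-indexed family of compact subsets of $D$. Since the family is arbitrary, they then hold uniformly on $D$ apart from finitely many instants, which do not affect solutions. In applications, $D$ can be shrunk to a neighborhood of the relevant level sets. Assumption 2 also allows the spanning brackets to change with $x$ and $t$.

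The last assumption is needed only for classical solutions.

**Assumption 4.** The functions $f_k$ and $P$ are $C^\infty$ in $x$. Each of their $x$-derivatives is bounded on $K\times\mathbb R^+$ for every compact $K\subset D$.

### 3.2 Convergence results

We begin with a quantitative Chow–Rashevskii theorem for (1).

**Lemma 1.** *Under Assumptions 1–2, there are $C_0\ge2$ and $\delta_0>0$, depending only on $n,m,r,M$, with the following property. Let $0<\delta\le\delta_0$, $B_\delta(x^0)\subset D$ and $\|x^1-x^0\|\le\delta/C_0$. On any time interval of length $\varepsilon>0$, some measurable control with*
$$|u(t)|_1\le C_0\,\delta^{2-r}/\varepsilon$$
*steers (1) from $x^0$ exactly to $x^1$ inside $B_\delta(x^0)$.*

**Theorem 1.** *Let Assumptions 1–3 hold, and let $\gamma>0$, $0<\delta\le\delta_0$ and $\varepsilon=\delta/(C_0\gamma L_x)$. There is a sampled feedback with*
$$|u^\varepsilon|_1\le C_0^2\,\gamma L_x\,\delta^{1-r}$$
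*and the following property. If $\bar x$ solves (2) and $B_\delta(\bar x(t))\subset D$ for all $t\ge t_0$, then the $\pi_\varepsilon$-solution with $x_\pi(t_0)=\bar x(t_0)$ exists on $[t_0,\infty)$ and satisfies*
$$x_\pi(t_j)=\bar x(t_j)\quad(j\ge0),\qquad \|x_\pi(t)-\bar x(t)\|\le2\delta\quad(t\ge t_0).$$

Both statements are proved in Appendix B.

To dispense with sampling, we use feedbacks
$$
u(x,t)=\sum_{i=1}^N\phi_i(t)\,b_i(x,t),\qquad b_i(x,t)\in\mathbb R^m. \tag{3}
$$
The scalar dithers $\phi_i$ come from the next lemma, which needs no rank condition.

**Lemma 2.** *Let $Z_1,\dots,Z_N:\mathbb R^n\times[0,1]\to\mathbb R^n$ be measurable in $t$ and $C^\infty$ in $x$. Suppose that they vanish for $x$ outside a fixed compact set and that each $x$-derivative is bounded. Let $v=\sum_{I\in\mathcal S}Z_{[I]}$, where $\mathcal S$ is a set of words of length at most $r$, and let $1\le q<\infty$.*

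*Then for each $\delta\in(0,1]$ there is a measurable $\sigma:[0,1]\to\mathbb R^N$ with*
$$
\|\sigma\|_{L^q}\le C\delta^{1-r},\qquad\|\sigma\|_{L^\infty}\le C\delta^{1-r-1/q}, \tag{4}
$$
*such that every solution of $\dot x=\sum_i\sigma_i(t)Z_i(x,t)$ satisfies*
$$
\Big\|x(t)-x(s)-\int_s^tv(x(\tau),\tau)\,d\tau\Big\|\le C\delta,\qquad0\le s\le t\le1. \tag{5}
$$
*The constant $C$ depends only on $n,N,r,q$, the compact set and the derivative bounds.*

**Theorem 2.** *Let Assumptions 1–4 hold, let $K\subset D$ be compact, and let $1\le q<\infty$. There are a constant $C$ and bounded functions $b_i$, measurable in $t$ and smooth and compactly supported in $x$, with the following property. For all $\gamma>0$ and $\delta\in(0,1]$, there are measurable dithers in (3) such that:*

*I) The function $U(t)=\sup_x|u(x,t)|_1$ satisfies, for all $t\ge0$,*
$$\Big(\gamma\int_t^{t+1/\gamma}U^q\,ds\Big)^{1/q}\le C\gamma\delta^{1-r},\qquad U(t)\le C\gamma\delta^{1-r-1/q}.$$

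*II) For all $t_0\ge0$ and $x^0\in D$, the classical solution with $x(t_0)=x^0$ is unique and exists on $[t_0,\infty)$. If the solution $\bar x$ of (2) with the same initial data stays in $K$ on $[t_0,t_0+1/\gamma]$, then $\|x(t)-\bar x(t)\|\le\delta$ on that interval.*

Appendix C contains the proofs of Lemma 2 and Theorem 2.

We now state the extension of [8, Theorem 2]. For $\mu>0$, $\nu\ge1$ and $p,\tau\ge0$, put
$$
\Theta_\tau(p)=\begin{cases}p\,e^{-\mu\tau},&\nu=1,\\[2pt] p\,\big(1+\mu(\nu-1)\tau p^{\nu-1}\big)^{-1/(\nu-1)},&\nu>1.\end{cases}
$$

**Theorem 3.** *Let Assumptions 1–3 hold, with $P\ge m_P$ and $|P(x,t)-P(x,s)|\le L_t|t-s|$. Let $c>\rho>0$. Suppose that the sets $\mathcal L_t=\{x\in D:P(x,t)-m_P\le c\}$ keep a uniform positive distance from $\mathbb R^n\setminus D$, and that*
$$\|\nabla_xP(x,t)\|^2\ge\mu\,(P(x,t)-m_P)^\nu,\qquad x\in\mathcal L_t,\quad t\ge0.$$
*Take any positive gain $\gamma\ge4^\nu L_t/(\mu\rho^\nu)$. Then, for all sufficiently small $\delta$, the following assertions hold for all initial data with $p_0:=P(x^0,t_0)-m_P\le c-\rho$.*

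*I) The $\pi_\varepsilon$-solution of Theorem 1 exists on $[t_0,\infty)$ and satisfies*
$$
P(x(t),t)-m_P\le\Theta_{\gamma(t-t_0)}(p_0)+\rho,\qquad t\ge t_0. \tag{6}
$$

*II) If Assumption 4 holds and all $\mathcal L_t$ lie in a compact set $K\subset D$, then the classical solution of Theorem 2 also satisfies (6).*

Theorem 3 is proved in Appendix D.

**Remark 1.** The corresponding estimate in [8] has a smaller rate $\gamma^*<\gamma$ and a time lag $\varepsilon$. Its gain threshold contains bounds on $\partial_tf_k$ and $\partial_tL_{f_j}f_k$. No constant above depends on the regularity of the fields in time.

### 3.3 Trajectory tracking and obstacle avoidance problems

**Problem 1.** Let $x^*:[t_0,\infty)\to D$ have Lipschitz constant $V>0$, and let $\mathcal O_t$ be arbitrary moving obstacles. Suppose that $x^*(t)$ stays farther than $2\delta$ from $\mathcal O_t$ and from $\mathbb R^n\setminus D$. Find a collision-free trajectory of (1) that starts at $x^*(t_0)$ and remains within $2\delta$ of $x^*(t)$.

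Applying Lemma 1 on consecutive intervals of length $\delta/(C_0V)$ gives the following result.

**Corollary 1.** *Under Assumptions 1–2 and for $0<\delta\le\delta_0$, Problem 1 has a solution with $|u|_1\le C_0^2V\delta^{1-r}$. The trajectory coincides with $x^*$ at all times $t_0+j\delta/(C_0V)$.*

## 4 Examples

### 4.1 A unicycle with a measurable slip angle

For a known measurable function $\theta$, take
$$\dot x_1=u_1\cos(x_3+\theta(t)),\qquad\dot x_2=u_1\sin(x_3+\theta(t)),\qquad\dot x_3=u_2.$$
The vectors $f_1,f_2,[f_1,f_2]$ are orthonormal, so Assumptions 1–2 hold with $r=2$ and $M$ independent of $\theta$.

Let $x^*$ be $V$-Lipschitz with $\|x^*\|\le1$. Choose $P=\|x-x^*(t)\|^2$, $D=B_4(0)$, $c=\mu=4$ and $\nu=1$. For $\gamma\ge10V/\rho$, small $\delta$, and $\|x^0-x^*(t_0)\|^2\le4-\rho$, Theorem 3 gives
$$\|x(t)-x^*(t)\|^2\le\|x^0-x^*(t_0)\|^2e^{-4\gamma(t-t_0)}+\rho$$
for both feedbacks. The input bounds are the same for every $\theta$, including nowhere continuous ones.

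### 4.2 Lower bounds on the controls

On $D=\{|x_1|<1\}\subset\mathbb R^3$, take
$$
\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=(x_1^{r-1}-g(t))\,u_2, \tag{7}
$$
with $g$ measurable, $|g|\le1$, $P=-x_3$ and $\gamma=1$. Since $\operatorname{ad}_{f_1}^{r-1}f_2=(0,0,(r-1)!)^\top$, Assumptions 1–4 hold uniformly in $g$.

Call a control *$\delta$-accurate* if its trajectory from $x(0)=0$ stays within $\delta$ of $\bar x(t)=(0,0,t)^\top$ on $[0,1]$. For $0<\alpha\le1$, let $\mathcal G_\alpha$ consist of all $g:[0,1]\to[-1,1]$ with $|g(t)-g(s)|\le|t-s|^\alpha$. A law $g\mapsto u[g]$ is *nonanticipative* if $g=g'$ on $[0,t]$ implies $u[g]=u[g']$ almost everywhere on $[0,t]$. This includes deterministic controllers computed from past and present states and fields, such as those of [8].

**Theorem 4.** *For system (7) and $0<\delta\le1/2$, the following assertions hold.*

*I) If $g=0$, every $\delta$-accurate control satisfies $\int_0^1|u|_1\,dt\ge\frac12\delta^{1-r}$.*

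*II) If a nonanticipative law gives $\delta$-accurate controls with $|u|_1\le U$ for all $g\in\mathcal G_\alpha$, then*
$$U\ge(2r)^{-1/\alpha}\,\delta^{1-(r-1)/\alpha}.$$

*III) Such a law exists with $U\le C(r,\alpha)\max\{\delta^{1-r},\delta^{1-(r-1)/\alpha}\}$.*

The proof is given in Appendix E. Part I shows that the order $\delta^{1-r}$ in Theorems 1 and 2 cannot be improved for the class considered. By parts II and III, nonanticipative laws attain this order on $\mathcal G_\alpha$ exactly when $\alpha\ge1-1/r$.

## 5 Conclusion

Under uniform spatial bounds and a uniform rank condition, the worst-case order of the input needed to approximate a gradient flow is the same for fields measurable in time as for time-invariant fields.

Our controllers are less explicit than the trigonometric ones of [8], and we make no claim about classical solutions for those controllers. Lemma 1 is an existence result. The dithers of Lemma 2 are outputs of an explicit differential equation whose dimension depends on $\delta$. Only the initial state of that equation depends on the future of the fields, and it is selected by an averaging argument. We do not know whether the factor $\delta^{-1/q}$ in the supremum bound of Theorem 2 can be removed.

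## Appendix A. Auxiliary results

Here Assumptions 1–2 hold, time is frozen and omitted, and constants depend only on $n,m,r,M$.

A *broken flow* of length $\ell$ is a finite composition of flows of the fields $\pm f_k$ with total duration $\ell$. Where defined, it is injective, moves points by at most $M\ell$, and has Jacobian determinant at least $e^{-nM\ell}$. The next two lemmas adapt classical estimates. We prove them because uniform constants are essential.

**Lemma 3.** *There are $C_1\ge2$ and $d_1\in(0,1]$ with the following property. For $0<d\le d_1$ and $|a|_1\le Md$, there is a broken flow $E_a$ of length at most $C_1d^{1/r}$, whose sequence of arcs depends only on $a$. If $B_{C_1d^{1/r}}(x)\subset D$, its path from $x$ stays in that ball, and*
$$
\|E_a(x)-x-\mathcal F(y)a\|\le C_1d^{1+1/r}\qquad\text{whenever }\|y-x\|\le d. \tag{8}
$$

*Proof.* For a broken flow $E$ of length $\ell$ and $l\le r$, repeated integration and Assumption 1 give the Chen–Fliess expansion
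$$E(x)=x+\sum_{1\le|J|\le l}c_Jf_{(J)}(x)+O(\ell^{l+1}).$$
The formal series $1+\sum c_JX_J$ in noncommuting variables is the product of the exponentials of the arcs. If two such series start with $1+\alpha$ and $1+\beta$, where $\alpha,\beta$ are homogeneous, then their group commutator is $1+[\alpha,\beta]$ plus terms of higher degree.

Assume $Md\le1$. For $|I|=l$, form the nested commutator of arcs of duration $|a_I|^{1/l}$, changing the sign of one entry if $a_I<0$. It has length $O(d^{1/r})$ and moves $x$ by $a_If_{[I]}(x)+O(d^{1+1/r})$. Let $E_a$ be the composition of these commutators over all $I$. All $L_{f_k}f_{[I]}$ are bounded, so $\mathcal F$ changes by $O(\ell)$ along a broken path of length $\ell$. This proves (8) for $y=x$.

For general $y$, put $x_0=x$ and $x_{i+1}=E_{a_i}(x_i)$, where $a_i$ solves $\mathcal F(x_i)a_i=y-x_i$ as in Assumption 2. For small $d_1$, the case already proved gives $\|y-x_i\|\le2^{-i}d$ by induction. The total length of these paths is $O(d^{1/r})$, so they stay in the stated ball if $C_1$ is large. By continuity, $\|\mathcal F(y)-\mathcal F(x)\|=O(d^{1/r})$, and (8) follows. ∎

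**Lemma 4.** *There are $A\ge1$ and $\rho_0\in(0,1]$ with the following property. Let $0<\rho\le\rho_0$, $0<\lambda\le1$ and $\|z\|\le\rho\lambda^r$. For concentric balls $B_s\subset B_{s+A\rho\lambda}\subset D$ and every Lipschitz $w:\mathbb R^n\to\mathbb R$,*
$$
\int_{B_s}|w(x+z)-w(x)|\,dx\le A\rho^{2-r}\lambda\int_{B_{s+A\rho\lambda}}\max_k|L_{f_k}w|\,dx. \tag{9}
$$

*Proof.* By mollification, we may assume that $w$ is also $C^1$. Set
$$\omega(s,d)=\sup_{\|z\|\le d}\int_{B_s}|w(x+z)-w(x)|\,dx,\qquad G(s)=\int_{B_s}\max_k|L_{f_k}w|\,dx.$$
We first show that there are $C_2,d_2>0$ such that
$$
\omega(s,d)\le C_2d^{1/r}G(s+C_2d^{1/r}),\qquad d\le d_2, \tag{10}
$$
whenever the larger ball lies in $D$.

Fix $\|z\|\le d$ and $\eta\in(0,1)$. Partition $B_s$ into cells $Q$ by a grid of cubes of diameter $d$. In each cell choose a point $x_Q$ and solve $\mathcal F(x_Q)a=z$ with $|a|_1\le Md$. Round the entries of $a$ toward zero to multiples of $\eta d$, and call the result $a_Q$. These vectors take at most $N_\eta$ values, with $N_\eta$ independent of $d$ and $s$.

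Define $\Psi=E_{a_Q}$ on $Q$. By (8),
$$\|\Psi(x)-x-z\|\le e:=C(\eta+d^{1/r})\,d.$$
The choices below will ensure $e\le d$. For small $d$, every initial part of $E_{a_Q}$ has Jacobian determinant at least $1/2$. Integrating along the paths and summing over the distinct values of $a_Q$ gives
$$\int_{B_s}|w(\Psi(x))-w(x)|\,dx\le2N_\eta C_1d^{1/r}G(s+C_1d^{1/r}).$$

All $\Psi$-preimages of a point lie in a closed ball of radius $d$, and each cell contains at most one of them. Their number is therefore at most some $H_0=H_0(n)$. Let $w_e(y)$ be the mean of $|w(y+\zeta)-w(y)|$ over $\|\zeta\|<e$. Averaging the triangle inequality over $B_e(x+z)\subset B_{2e}(\Psi(x))$ yields
$$|w(\Psi(x))-w(x+z)|\le2^nw_{2e}(\Psi(x))+w_e(x+z).$$
The integral of the right side over $B_s$ is at most $H\omega(s+2d,2e)$, where $H=2^{n+1}H_0+1$ does not depend on $\eta$.

Put $\vartheta=(2H)^{-r}$, and fix $\eta,d_2$ so that $2e\le\vartheta d$ for $d\le d_2$. We have shown that
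$$\omega(s,d)\le Cd^{1/r}G(s+C_1d^{1/r})+H\omega(s+2d,\vartheta d).$$
Iterate this inequality. The first argument of $\omega$ stays below $s+4d$, and $H^j(\vartheta^jd)^{1/r}=2^{-j}d^{1/r}$. The remainder is $O(H^j\vartheta^j)$ because $w$ is Lipschitz, so it tends to zero. This proves (10).

Finally, split a vector $z$ with $\|z\|\le\rho\lambda^r$ into $\lceil\rho^{1-r}\rceil\le2\rho^{1-r}$ equal parts. Each has norm at most $(\rho\lambda)^r$, so
$$\omega(s,\rho\lambda^r)\le2\rho^{1-r}\omega\big(s+\rho\lambda,(\rho\lambda)^r\big).$$
Now (10) gives (9). ∎

## Appendix B. Proofs of Lemma 1 and Theorem 1

*Step 1. We normalize the problem and define reachable sets.*

Take $x^0=0$ and $\delta_0=\rho_0$, and put
$$S=A(4A+3),\qquad\rho=\frac{\delta}{S+1},$$
$$\tau=2^{nr+2}A\rho^{2-r},\qquad T=2\tau+8A(4A+1)^nS^n\rho^{2-r}.$$
Choose $C_0\ge S+1$, independent of $\delta$, with $T\le C_0\delta^{2-r}$. Then $\|x^1\|\le\rho$. An affine substitution in the time argument of the fields preserves Assumptions 1–2. It therefore suffices to steer on $[0,T]$ with $|u|_1\le1$.

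Let $\chi:\mathbb R^n\to[0,1]$ be smooth, equal to one on $B_{S\rho}(0)$, and compactly supported in $B_\delta(0)$. We work with
$$
\dot x=\sum_ku_k\,\chi(x)f_k(x,t),\qquad|u|_1\le1. \tag{11}
$$
Its fields, extended by zero, are bounded and globally Lipschitz in $x$. A trajectory of (11) starting at $0$ stays in $B_\delta(0)$ and solves (1) with the control $\chi u$.

Fix $0<\eta<\rho$. Let $\mathcal R(t)$ be the set reachable at time $t$ from $B_\eta(0)$ at time $0$. Let $\mathcal R'(t)$ be the set of states at time $T-t$ from which $B_\eta(x^1)$ can be reached at time $T$. These sets are open. They increase with $t$, since $u=0$ is admissible.

*Step 2. We bound the part of a reachable set that leaves it under translation.*

Let $0\le t_1<t_2\le T$, $0<\rho'\le\rho_0$, $0<\lambda\le1$ and $\|z\|\le\rho'\lambda^r$. Consider concentric balls $B_s\subset B_{s'}$ contained in $B_{S\rho}(0)$, with $s'=s+A\rho'\lambda$. We claim that
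$$
\big|\{x\in\mathcal R(t_1)\cap B_s:\ x+z\notin\mathcal R(t_2)\}\big|\le\frac{A(\rho')^{2-r}\lambda}{t_2-t_1}\,|\mathcal R(t_2)\cap B_{s'}|. \tag{12}
$$

Let $X_u(x,t)$ be the position at time $0$ of the solution of (11) through $(x,t)$. For $l\in\mathbb N$, define
$$w(x,t)=\sup_u\ \min\{1,\ l\,(\eta-\|X_u(x,t)\|)_+\}.$$
The maps $X_u$ are Lipschitz in $(x,t)$ uniformly in $u$, so $w$ is Lipschitz. By concatenation of controls, $w$ is nondecreasing along every trajectory of (11), and in particular in $t$. As $l\to\infty$, $w(\cdot,t)$ increases to the indicator of $\mathcal R(t)$.

For almost every $(x,t)$, the function $w$ is differentiable and $t$ is a Lebesgue point of every $\chi(x)f_k(x,\cdot)$. At such a point, the constant control with $u_k=\pm1$ produces the right-hand velocity $\pm\chi(x)f_k(x,t)$. Monotonicity along these trajectories gives
$$
\partial_tw\ge\max_k|L_{f_k}w|\qquad\text{a.e. on }B_{S\rho}(0)\times(0,T). \tag{13}
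$$

For $t\in[t_1,t_2]$, monotonicity in time also gives
$$\big(w(x,t_1)-w(x+z,t_2)\big)_+\le|w(x,t)-w(x+z,t)|.$$
Integrate over $B_s\times[t_1,t_2]$, apply (9) at each frozen time, and use (13). Since $w\ge0$, we obtain
$$(t_2-t_1)\int_{B_s}\big(w(x,t_1)-w(x+z,t_2)\big)_+dx\le A(\rho')^{2-r}\lambda\int_{B_{s'}}w(x,t_2)\,dx.$$
Letting $l\to\infty$ proves (12). By time reversal, (12) also holds for $\mathcal R'$.

*Step 3. We show that both sets acquire a volume bounded below independently of $\eta$.*

Put $\lambda_j=2^{-j}$ and $V_j=|\mathcal R(\tau\lambda_j)\cap B_{2A\rho\lambda_j}(0)|$. Suppose that, for some $j$,
$$
V_j\le\tfrac12\,|B_{\rho\lambda_j^r}|. \tag{14}
$$
Apply (12) with $\rho'=\rho$, $\lambda=\lambda_j$, $s=A\rho\lambda_j$, $t_1=\tau\lambda_{j+1}$ and $t_2=\tau\lambda_j$. Its right side equals $2^{-nr-1}V_j$.

For $x\in B_s(0)$ and $\|z\|<\rho\lambda_j^r$, the point $x+z$ lies in $B_{2A\rho\lambda_j}(0)$. By (14), at least half of these $z$, in measure, satisfy $x+z\notin\mathcal R(t_2)$. The average over $z$ of the left side of (12) is therefore at least $V_{j+1}/2$. Hence $V_{j+1}\le2^{-nr}V_j$, and (14) holds for $j+1$.

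However, (14) fails for large $j$, because then $B_{2A\rho\lambda_j}(0)\subset B_\eta(0)=\mathcal R(0)$. So it fails for $j=0$. The same argument applies to $\mathcal R'$ with balls centered at $x^1$. Thus both sets
$$E=\mathcal R(\tau)\cap B_{2A\rho}(0),\qquad E'=\mathcal R'(\tau)\cap B_{2A\rho}(x^1)$$
have measure greater than $\frac12|B_\rho|$.

*Step 4. We join the two sets and pass to the limit.*

Put $\rho'=(4A+1)\rho\le\rho_0$. The function $z\mapsto|\{x\in E:x+z\in E'\}|$ has integral $|E||E'|$ and vanishes for $\|z\|>\rho'$. Hence some $z$ with $\|z\|\le\rho'$ satisfies
$$|\{x\in E:\ x+z\in E'\}|\ge\tfrac14(4A+1)^{-n}|B_\rho|.$$
Apply (12) with $\lambda=1$, $s=2A\rho$, $s'=S\rho$, $t_1=\tau$ and $t_2=T-\tau$. Since $(\rho')^{2-r}\le\rho^{2-r}$, the choice of $T$ gives
$$|\{x\in E:\ x+z\notin\mathcal R(T-\tau)\}|\le\tfrac18(4A+1)^{-n}|B_\rho|.$$
Consequently $\mathcal R(T-\tau)$ meets $\mathcal R'(\tau)$, so a trajectory of (11) joins $B_\eta(0)$ to $B_\eta(x^1)$ on $[0,T]$.

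Let $\eta\to0$. Along a subsequence, the trajectories converge uniformly and the controls converge weakly-* in $L^\infty$. The integral form of (11) passes to the limit, because it is linear in $u$ and Lipschitz in $x$. The limit trajectory joins $0$ to $x^1$, which proves Lemma 1. ∎

*Proof of Theorem 1.* Suppose that $B_\delta(x)\subset D$. The solution of (2) starting at $(x,s)$ moves by at most $\gamma L_x\varepsilon=\delta/C_0$ on $[s,s+\varepsilon]$, so it exists there. Let $u^\varepsilon(x,s,\cdot)$ be a control from Lemma 1 that steers $x$ to the endpoint of this solution. For other $x$, put $u^\varepsilon=0$.

The amplitude bound follows from the value of $\varepsilon$, and $x_\pi(t_j)=\bar x(t_j)$ follows by induction. On $[t_j,t_{j+1}]$ both curves lie in $B_\delta(\bar x(t_j))$. ∎

## Appendix C. Proofs of Lemma 2 and Theorem 2

*Step 1. We lift the fields to a finite-dimensional space of correctors.*

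Solutions starting outside the given compact set are constant and satisfy (5) trivially. The others stay in it. After a dilation, we may assume that this set lies in $(-\pi,\pi)^n$, and we extend the fields periodically.

Let $Y_i$ be the Fourier sum of $Z_i$ in $x$ over frequencies $|k|_\infty\le d$. The Fourier coefficients decay faster than any power, uniformly in $t$. Thus each $C^l$ norm of $Y_i$ is bounded independently of $d$ and $t$, and we can fix $d$ so that
$$
\|Z_i(\cdot,t)-Y_i(\cdot,t)\|_{C^r}\le\delta^r\qquad\text{for all }i,t. \tag{15}
$$
All constants below are independent of $d$ and $\delta$.

Let $e_\beta$ run through the real Fourier basis, consisting of coordinate vectors multiplied by $\cos(k\cdot x)$ or $\sin(k\cdot x)$. Put
$$\langle\beta\rangle=1+|k|_\infty,\qquad\kappa_\beta=\langle\beta\rangle^{-n-1},\qquad s_j=(r+1-j)(r+2n+2).$$
Then $\sum_\beta\kappa_\beta<\infty$. We use the numbers $\xi_{j\beta}$ in
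$$h_j=\delta^j\sum_{\langle\beta\rangle\le1+jd}\langle\beta\rangle^{-s_j}\,\xi_{j\beta}\,e_\beta,\qquad j=1,\dots,r,$$
as coordinates of $h=(h_1,\dots,h_r)$. On the cube $\Omega=\{\xi:|\xi_{j\beta}|<1\text{ for all }j,\beta\}$,
$$
\|h_j\|_{C^{s_j-n-1}}\le C\delta^j. \tag{16}
$$
Set also $h_0(x)=x$, and $h_j=0$ for $j<0$.

For $l\ge1$ and a trigonometric field $Y$ of degree at most $ld$, define an affine vector field on the space of correctors by
$$Y^{(l)}(h)=(-L_Yh_{j-l})_{j=1}^r.$$
It is divergence-free, since its $j$th block depends only on earlier blocks. The $j$th block of $[Y^{(l)},\tilde Y^{(l')}]$ is $(L_{\tilde Y}L_Y-L_YL_{\tilde Y})h_{j-l-l'}$. Therefore
$$
[Y^{(l)},\tilde Y^{(l')}]=[Y,\tilde Y]^{(l+l')}. \tag{17}
$$

Write $\hat Y_i=Y_i^{(1)}$. Regard these fields as differential operators in $\xi$, and let $\hat Y_J$ be their product along a word $J$. For $1\le|J|=l\le r$, we have on $\Omega$
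$$
|\hat Y_J\,\xi_{j\beta}|\le C\delta^{-l}\kappa_\beta. \tag{18}
$$
Indeed, up to sign, $\hat Y_J\xi_{j\beta}$ equals $\delta^{-j}\langle\beta\rangle^{s_j}$ times the $\beta$th Fourier coefficient of an $l$-fold Lie derivative of $h_{j-l}$ along the $Y_i$. That derivative has $C^{s_j+n+1}$ norm at most $C\delta^{j-l}$. This is immediate for $j\le l$. For $j>l$ it follows from (16), because $s_j+n+1+l\le s_{j-l}-n-1$. The Fourier coefficient is thus at most $C\delta^{j-l}\langle\beta\rangle^{-s_j-n-1}$, which proves (18).

*Step 2. We construct a dither generator that preserves a probability density.*

By (17),
$$\hat v:=\sum_{I\in\mathcal S}\hat Y_{[I]}=\sum_{I\in\mathcal S}(Y_{[I]})^{(|I|)}.$$
Expand the commutators and group the terms by their first factor. This gives the operator identity
$$\hat v=\sum_i\hat Y_i\,\mathcal D_i,$$
where each $\mathcal D_i$ is a fixed integer combination of products $\hat Y_J$ with $0\le|J|\le r-1$.

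Let $\psi(s)=(1-s^2)^{-1}$, and let $\Pi$ be the product probability density on $\Omega$ proportional to $\exp(-\sum\psi(\xi_{j\beta}))$. The generator is
$$
\dot\xi=F(\xi,t):=\sum_i\Sigma_i\hat Y_i-\hat v,\qquad\Sigma_i(\xi,t)=\frac{\mathcal D_i\Pi}{\Pi}. \tag{19}
$$
Since the lifted fields are divergence-free, at every time $t$ we have
$$
\operatorname{div}(\Pi F)=\sum_i\hat Y_i\mathcal D_i\Pi-\hat v\,\Pi=0. \tag{20}
$$
The field $F$ is measurable in $t$. It is smooth in $\xi$, with bounds uniform in $t$ on compact subsets of $\Omega$. By (20) and Liouville's formula, its flow preserves $\Pi\,d\xi$ wherever it is defined.

*Step 3. We select an initial state for which the dithers satisfy (4).*

Put
$$W=1+\sum_{j,\beta}\kappa_\beta\psi(\xi_{j\beta})^r,\qquad\widetilde W=1+\sum_{j,\beta}\kappa_\beta\psi(\xi_{j\beta})^{r+1}.$$
Then $1\le W\le\widetilde W$. Every moment of $\psi$ under the density proportional to $e^{-\psi}$ is finite. Minkowski's inequality and the summability of $\kappa_\beta$ therefore give $\int\widetilde W^a\,\Pi\,d\xi\le C_a$ for each $a\ge1$, independently of the dimension of $\Omega$.

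We have $|\psi^{(l)}|\le C\psi^{l+1}$ for $l\le r$. The chain rule and (18) yield
$$|\hat Y_J\log\Pi|\le C\delta^{-|J|}W,\qquad1\le|J|\le r-1.$$
The quotient $\hat Y_J\Pi/\Pi$ is a sum of products of such derivatives, with total order $|J|$ in each product. Hence
$$
|\Sigma|_1\le C\delta^{1-r}W^{r-1}. \tag{21}
$$
By (18) and (21), $|F_{j\beta}|\le C\kappa_\beta\delta^{-r}W^{r-1}$. Along solutions of (19), it follows that
$$
|\dot W|\le C\delta^{-r}\widetilde W^{r}. \tag{22}
$$

Let $\zeta=\zeta(\xi(0))\le1$ be the lifetime in $\Omega$ of the solution on $[0,1]$, and put $a=qr^2+r$. Preservation of the density and Fubini's theorem give
$$\int_\Omega\Big(\widetilde W(\xi(0))^a+\int_0^\zeta\widetilde W(\xi(t))^a\,dt\Big)\,\Pi(\xi(0))\,d\xi(0)\le2C_a.$$
Choose $\xi(0)$ for which the expression in parentheses is at most $2C_a$. Integrating the derivative of $W^{qr^2}$ and using (22), we get
$$
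W(\xi(t))^{qr^2}\le C\delta^{-r},\qquad0\le t<\zeta. \tag{23}
$$
Sublevel sets of $W$ are compact in $\Omega$, so this solution exists on all of $[0,1]$.

Define $\sigma_i(t)=\Sigma_i(\xi(t),t)$. The first bound in (4) follows from (21) and $\int_0^1\widetilde W^a\,dt\le2C_a$. The second follows from (21) and (23).

*Step 4. We show that these dithers work for every initial state $x$.*

Let $h_j(x,t)$ be the correctors with coordinates $\xi(t)$. Equation (19) reads
$$\partial_th_j=-\sum_i\sigma_iL_{Y_i}h_{j-1}+\sum_{I\in\mathcal S}L_{Y_{[I]}}h_{j-|I|},\qquad j=1,\dots,r.$$
For any solution of $\dot x=\sum_i\sigma_iZ_i$, put $y(t)=\sum_{j=0}^rh_j(x(t),t)$. By (16), $\|y-x\|\le C\delta$. Differentiation gives, almost everywhere,
$$\dot y=\sum_{I\in\mathcal S}Y_{[I]}+\sum_{I\in\mathcal S}\sum_{j=1}^{r-|I|}L_{Y_{[I]}}h_j+\sum_i\sigma_i\Big(L_{Z_i}h_r+\sum_{j=0}^{r-1}L_{Z_i-Y_i}h_j\Big).$$
By (15) and (16),
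$$\|\dot y-v(x(t),t)\|\le C(\delta+\delta^r|\sigma|_1).$$
Integrating and using $\|\sigma\|_{L^1}\le C\delta^{1-r}$ proves (5), and with it Lemma 2. ∎

*Proof of Theorem 2.* Choose $\chi\in C_c^\infty(D)$ equal to one on $K$, and put $v=-\chi\nabla_xP$. Assumption 2 implies $\|\mathcal F^\top z\|\ge\|z\|/M$ for all $z$. Hence $a=\mathcal F^\top(\mathcal F\mathcal F^\top)^{-1}v$ is smooth and compactly supported in $x$, has bounded $x$-derivatives, and satisfies $v=\sum_Ia_If_{[I]}$.

For a scalar function $\varphi$,
$$\varphi\,[f_k,Y]=[f_k,\varphi Y]-(L_{f_k}\varphi)\,Y.$$
By induction on $|I|$, this identity expresses $v$ as a finite sum of brackets
$$[f_{k_1},[\dots,[f_{k_{l-1}},\varphi f_{k_l}]\dots]],\qquad l\le r.$$
Here each $\varphi$ is, up to sign, some $a_I$ or an iterated Lie derivative of it.

Multiply the outer fields by a cutoff in $C_c^\infty(D)$ equal to one near $\operatorname{supp}\chi$. This leaves the brackets unchanged. Giving each entry its own index, we obtain $v=\sum_{I\in\mathcal S}Z_{[I]}$, where the fields $Z_i=\sum_kb_{ik}f_k$ are compactly supported in $D$. This defines $b_i=(b_{ik})_k$.

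For each integer $j\ge0$, apply Lemma 2 to the fields $Z_i(x,(j+\tau)/\gamma)$, $\tau\in[0,1]$, and call the result $\sigma^j$. The constant is independent of $j$ and $\gamma$. Set
$$\phi_i(t)=\gamma\,\sigma_i^j(\gamma t-j),\qquad j\le\gamma t<j+1.$$
A window of length $1/\gamma$ is covered by two of these intervals, so (4) gives assertion I.

The closed-loop field is bounded, Lipschitz in $x$, and supported in a fixed compact subset of $D$. This gives existence and uniqueness. While $\bar x$ stays in $K$, it solves $\dot{\bar x}=\gamma v$. By (5) and Grönwall's inequality, $\|x-\bar x\|\le2Ce^\Lambda\delta$ on $[t_0,t_0+1/\gamma]$, where $\Lambda$ is a Lipschitz constant of $v$ in $x$. Replacing $\delta$ by $\delta/\max\{1,2Ce^\Lambda\}$ completes the proof. ∎

## Appendix D. Proof of Theorem 3

Put $\kappa=\rho/4$. Take $\delta\le\delta_0$ so small that $B_{3\delta}(x)\subset D$ for all $x\in\mathcal L_t$, $t\ge0$, and
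$$
L_x\delta\le\kappa-\Theta_1(\kappa). \tag{24}
$$
The maps $\Theta_\tau$ form the flow of $\dot p=-\mu p^\nu$ and are increasing in $p$. They are subadditive in $p$, because $\Theta_\tau(p)/p$ is nonincreasing.

Along (2), the function $\bar p(t)=P(\bar x(t),t)-m_P$ is locally Lipschitz. At almost every time with $\kappa<\bar p\le c$,
$$\dot{\bar p}\le L_t-\gamma\mu\bar p^{\,\nu}\le-\gamma\mu(\bar p^{\,\nu}-\kappa^\nu)\le-\gamma\mu(\bar p-\kappa)^\nu.$$
If $\bar p(s)<c$, comparison gives, for $t\ge s$,
$$
\bar p(t)\le\kappa+\Theta_{\gamma(t-s)}\big((\bar p(s)-\kappa)_+\big)<c. \tag{25}
$$
Thus $\bar x(t)$ remains in $\mathcal L_t$. Its speed is bounded and it stays away from $\partial D$, so it exists for all $t\ge s$.

I) Theorem 1 gives $P(x_\pi(t),t)-m_P\le\bar p(t)+2L_x\delta$. Together with (24) and (25), this proves (6).

II) Put $p(t)=P(x(t),t)-m_P$ and $s_j=t_0+j/\gamma$. We prove by induction that $p(s_j)\le\Theta_j(p_0)+2\kappa$, which is clear for $j=0$.

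If the bound holds for $j$, then $p(s_j)<c$, so the gradient trajectory starting at $(x(s_j),s_j)$ stays in $K$. For $0\le\tau\le1$, Theorem 2, estimate (25) and subadditivity give
$$
\begin{aligned}
p(s_j+\tau/\gamma)&\le\kappa+\Theta_\tau\big(\Theta_j(p_0)+\kappa\big)+L_x\delta\\
&\le\Theta_{j+\tau}(p_0)+\kappa+\Theta_\tau(\kappa)+L_x\delta.
\end{aligned}
$$
At $\tau=1$, inequality (24) closes the induction. For every $\tau\in[0,1]$, the last three terms sum to at most $3\kappa<\rho$. This proves (6). ∎

## Appendix E. Proof of Theorem 4

I) Accuracy gives $|x_1|\le\delta$ and $x_3(1)\ge1/2$. Hence $1/2\le\delta^{r-1}\int_0^1|u_2|\,dt$.

II) Suppose instead that $2r\delta^{r-1-\alpha}U^\alpha<1$, and put $\Lambda=(r-1)\delta^{r-2}U$. Let $\mathcal G'$ be the set of $\Lambda$-Lipschitz functions on $[0,1]$ with $|g|\le\delta^{r-1}$. For $g\in\mathcal G'$,
$$|g(t)-g(s)|\le(2\delta^{r-1})^{1-\alpha}(\Lambda|t-s|)^\alpha\le|t-s|^\alpha,$$
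so $\mathcal G'\subset\mathcal G_\alpha$.

Let $x[g]$ be the trajectory produced by the law. For $\tau>0$, define
$$(\mathcal Tg)(t)=\big(x_1[g]((t-\tau)_+)\big)^{r-1}.$$
Since $|x_1[g]|\le\delta$ and $|\dot x_1[g]|\le U$, the map $\mathcal T$ sends $\mathcal G'$ into itself. Every $\mathcal Tg$ vanishes on $[0,\tau]$. If $g=g'$ on $[0,t]$, nonanticipativity gives $\mathcal Tg=\mathcal Tg'$ on $[0,t+\tau]\cap[0,1]$. The iterates of $\mathcal T$ therefore reach a fixed point $g$ after finitely many steps.

For this $g$, we have $|x_1^{r-1}-g|\le\Lambda\tau$, and hence $|x_3(1)|\le\Lambda\tau U$. For small $\tau$, this contradicts $x_3(1)\ge1/2$.

III) For a small constant $\eta=\eta(r,\alpha)\le1/2$, put
$$d=\eta\delta^r,\qquad\varepsilon=\eta\min\{d,\ d^{(r-1)/(r\alpha)}\},\qquad t_j=j\varepsilon.$$
Suppose that $\|x(t_j)-\bar x(t_j)\|\le d/2$, as holds for $j=0$. Then $z=\bar x(t_{j+1})-x(t_j)$ has norm at most $d$. Solve $\mathcal F(x(t_j),t_j)a=z$ as in Assumption 2, and apply the control of $E_a$, rescaled to duration $\varepsilon$. This law is nonanticipative, and its amplitude is at most $C_1d^{1/r}/\varepsilon$, which has the stated order.

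For the system frozen at $t_j$, Lemma 3 bounds the endpoint error by $C_1d^{1+1/r}$. The true trajectory differs from the frozen one only in $x_3$, by at most $C_1d^{1/r}\varepsilon^\alpha\le C_1\eta^\alpha d$. For small $\eta$, these errors sum to at most $d/2$, which closes the induction. Between sampling instants, $\|x-\bar x\|\le Cd^{1/r}\le\delta$ for small $\eta$. ∎
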